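\documentclass[onefignum,onetabnum]{siamart220329}
\usepackage{amsmath,amssymb,booktabs}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\Tr}{Tr}
\newsiamremark{remark}{Remark}
\headers{Stochastic Rounding with a Short Seed}{}
\title{Variance and Probabilistic Bounds for Stochastic Rounding with a Short Random Seed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance and Bienaym\'e--Chebyshev (BC) bounds for the inner product and
Horner's algorithm under stochastic rounding assume a fresh random number at
every operation. Their limited-precision versions use of the order of $n\log n$
random bits for a problem of size $n$.

We show that a short seed is enough, in binary arithmetic with unit roundoff $u$
and without underflow or overflow. With an explicit generator that ignores the
data and uses $O(\log^2 n)$ random bits in total, the mean square error of the
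inner product is at most half the known variance bound, for every $n$, precision
and input. The same holds for Horner's algorithm when $nu=O(\log n)$. For both
algorithms and every $n$, the BC bound with failure probability $\lambda$ holds
with $O(\log n\log(n/\lambda))$ bits. For nonnegative products and
$nu^2\ll\lambda$, pairwise independence, and hence $2\lceil\log_2 n\rceil$ bits,
gives the BC bound up to a constant factor. Conversely, for data-independent
generators and $nu\le1$, an $O(\sqrt n u)$ bound with probability $3/4$ needs
$\log_2 n-O(1)$ bits, and exact unbiasedness needs $n-1$ bits. For data of mixed
signs and $n^2u\le1$, $k$-wise independence does not ensure an $O(\sqrt n u)$
bound when $k=o(\sqrt n)$.
\end{abstract}

\section{Introduction}
Stochastic rounding (SR) chooses at random between the two floating-point
neighbors of a real number, with probabilities that make the rounding unbiased.
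Connolly, Higham and Mary~\cite{CHM} showed that the resulting errors are mean
independent. This property gives error bounds that grow like $\sqrt n u$, in
place of $nu$, through the Azuma--Hoeffding inequality~\cite{IZ,HI,sumprod}.
El Arar, Sohier, de Oliveira Castro and Petit~\cite{ESOP} used it to bound the
variance. For the inner product ($h=n$) and Horner's algorithm ($h=2n$), with
exact value $y$ and condition number $\mathcal K_1$, they prove
$E(\widehat y)=y$ and
\begin{equation}\label{old-var}
 V(\widehat y)\le y^2\mathcal K_1^2\,\gamma_h(u^2),\qquad \gamma_h(t)=(1+t)^h-1.
\end{equation}
The Bienaym\'e--Chebyshev (BC) inequality then gives
\begin{equation}\label{old-bc}
 |\widehat y-y|\le |y|\mathcal K_1\sqrt{\gamma_h(u^2)/\lambda}
 \quad\text{with probability at least }1-\lambda.
\end{equation}
A second-moment analysis of general reduction trees is given in~\cite{Sao}.

These results rest on mean independence, which SR obtains from a new independent
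random number at each rounding. El Arar, Fasi, Filip and
Mikaitis~\cite{lim1,lim2} limited each of these numbers to $r$ bits. They
obtained bounds of order $\sqrt n u+nu2^{-r}$ and recommend
$r\approx\frac12\log_2n$; see also~\cite{FF}. The numbers are still independent,
so the computation consumes $\Theta(n\log n)$ random bits. In practice they come
from a generator with a short seed, often a linear feedback shift register, and
the number of bits that SR needs is among the questions raised in the
survey~\cite{survey}. To our knowledge, no $O(\sqrt n u)$ bound for these two
algorithms on all inputs is known with $o(n)$ random bits.

This paper proves \eqref{old-var} and \eqref{old-bc} with a polylogarithmic
number of random bits. We assume binary arithmetic without underflow or overflow,
and all generators are independent of the data. The contributions are as follows.
\begin{enumerate}
\item For an explicit generator with an $O(\log^2n)$-bit seed, we prove
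\[
 V(\widehat y)\le E\big((\widehat y-y)^2\big)\le\tfrac12\,y^2\mathcal K_1^2\gamma_h(u^2).
\]
For the inner product this holds for all $n$, $u$ and inputs
(Theorem~\ref{thm-ip}). For Horner's algorithm it holds with
$O(\log n\,(\log n+nu))$ bits (Theorem~\ref{thm-horner}). Each rounding reads
only $\lceil\frac12\log_2h\rceil+4$ pseudorandom bits.
\item For both algorithms and all $n$, a seed of $O(\log n\log(n/\lambda))$ bits
gives \eqref{old-bc}, with the bound divided by $\sqrt2$ (Theorem~\ref{thm-bc}).
\item For nonnegative products and $nu^2\ll\lambda$, pairwise independence is
enough for a relative error of about $u(\sqrt{2n/\lambda}+4)$, with probability
$1-\lambda$. This takes $2\lceil\log_2n\rceil$ bits (Theorem~\ref{thm-pair}).
\item For $nu\le1$, fixed $\lambda\le1/4$ and inputs stored on $W$ bits, the
shortest seed that gives \eqref{old-bc} has length between $\log_2n-O(1)$ and
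$\log_2n+\log_2W+O(1)$. The generator for this upper bound is not explicit
(Theorem~\ref{thm-lower} and Proposition~\ref{prop-exist}).
\item For $nu\le1$, the identity $E(\widehat y)=y$ requires $n-1$ bits
(Theorem~\ref{thm-unbiased}), so it has to be given up. For signed data and
$n^2u\le1$, $k$-wise independent numbers, and linear generators with a $k$-bit
seed, can produce a bias of order $nu/k$ (Theorem~\ref{thm-linear}).
\end{enumerate}

With a short seed the errors are in general not mean independent. We use instead
the fact that, once its random number is fixed, SR is a monotone function of its
argument. This connects the problem with known tools of derandomization. Our main
generator is that of Impagliazzo, Nisan and Wigderson~\cite{INW}, built on a
small-bias set of Alon, Goldreich, H{\aa}stad and Peralta~\cite{AGHP}. Meka and
Zuckerman~\cite{MZ} proved that such generators fool monotone branching programs
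of any width. Theorem~\ref{thm-transfer} is a version of their result, for which
we give a direct proof with explicit constants. What is new is the use of
monotonicity in rounding error analysis, the bounds that follow, the analysis
under pairwise independence, and the lower bounds.

Section~\ref{sec-back} fixes the notation. Section~\ref{sec-var} proves the
variance bounds and Section~\ref{sec-prob} the probabilistic bounds.
Section~\ref{sec-analysis} proves the lower bounds and compares the results.

\section{Notations and definitions}\label{sec-back}
\subsection{Notation}
We write $E(X)$ for the expectation of $X$, $V(X)$ for its variance, and
$\|X\|_2=E(X^2)^{1/2}$. A \emph{lower half-line} is a set $(-\infty,t)$ or
$(-\infty,t]$, or $\emptyset$, or $\mathbb R$. A \emph{half-line} is a lower
half-line or the complement of one.

\subsection{Floating-point background}
Let $\mathcal F$ be the set of binary floating-point numbers of precision
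$p\ge2$, with zero included and no restriction on the exponent. Let
$u=2^{1-p}\le\frac12$. The elements of $\mathcal F$ in $[2^j,2^{j+1}]$ are the
multiples of $u2^j$. For a real $z\notin\mathcal F$, let
$\lfloor z\rfloor<z<\lceil z\rceil$ be its neighbors in $\mathcal F$, and put
\[
 \Delta(z)=\lceil z\rceil-\lfloor z\rfloor\le u|z|,\qquad
 \theta(z)=(z-\lfloor z\rfloor)/\Delta(z).
\]
In expressions for numbers of bits, levels or blocks, $\lfloor\cdot\rfloor$ and
$\lceil\cdot\rceil$ have their usual integer meaning.

\subsection{Stochastic rounding definition}
Given a \emph{threshold} $U\in[0,1]$, let $\fl(z;U)=z$ for $z\in\mathcal F$, and
otherwise
\[
 \fl(z;U)=\begin{cases}\lceil z\rceil&\text{if }U<\theta(z),\\
 \lfloor z\rfloor&\text{if }U\ge\theta(z).\end{cases}
\]
Independent thresholds, uniform on $[0,1]$, give the SR-nearness mode
of~\cite{ESOP}. We mostly use the centered $r$-bit thresholds
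\[
 \mathcal U_r=\{(i+\tfrac12)2^{-r}:0\le i<2^r\},\qquad \tau=2^{-r-1},
\]
one of the variants discussed in~\cite{FF}. If $U$ is uniform on $\mathcal U_r$,
then
\begin{equation}\label{tau}
 |\mathbb P(U<\theta)-\theta|\le\tau\quad\text{for all }\theta\in[0,1].
\end{equation}
A \emph{generator with a $k$-bit seed} is a map from $\{0,1\}^k$ to sequences of
thresholds. The seed is uniform, and the map does not depend on the data.

\begin{lemma}\label{lem-mono}
For every $U$, the function $z\mapsto\fl(z;U)$ is nondecreasing.
\end{lemma}
\begin{proof}
Let $z<z'$. If $[z,z']$ contains some $f\in\mathcal F$, then
$\fl(z;U)\le f\le\fl(z';U)$. Otherwise $z$ and $z'$ have the same neighbors and
$\theta(z)<\theta(z')$.
\end{proof}

\subsection{The two algorithms}
Let $n\ge2$ and let all data belong to $\mathcal F$. The inner product
$y=\sum_{i=1}^na_ib_i$ is computed as $\widehat y=\widehat s_n$, where
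\[
 \widehat s_0=0,\qquad
 \widehat s_i=\fl\big(\widehat s_{i-1}+\fl(a_ib_i;U_{2i-1});U_{2i}\big).
\]
The first addition is exact. Horner's algorithm computes $y=\sum_{i=0}^na_ix^i$
as $\widehat y=\widehat z_n$, where
\[
 \widehat z_0=a_n,\qquad
 \widehat z_i=\fl\big(\fl(x\widehat z_{i-1};U_{2i-1})+a_{n-i};U_{2i}\big).
\]
For the inner product put $t_i=a_ib_i$ and $h=n$. For Horner's algorithm put
$t_i=a_ix^i$ and $h=2n$. Let $S=\sum_i|t_i|$, which we assume positive. Thus
$S=|y|\mathcal K_1$ when $y\ne0$.

Let $\delta_j$ be the relative error of the rounding that uses $U_j$, with
$\delta_j=0$ if that rounding is exact. Expanding the recurrences gives
\begin{equation}\label{expand}
 \widehat y=\sum_it_i\psi_{K_i},\qquad
 \psi_K=\prod_{j\in K}(1+\delta_j),\qquad |K_i|\le h,
\end{equation}
for index sets $K_i$ that do not depend on the thresholds. Hence, whatever the
thresholds,
\begin{equation}\label{det}
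 |\widehat y-y|\le S\gamma_h(u)\le S\,hu\,e^{hu}.
\end{equation}

\section{The variance of the error with a short seed}\label{sec-var}
We first bound the error for independent $r$-bit thresholds. We then show that
the generator hardly changes the distribution of $\widehat y$.

\subsection{Independent thresholds}
The next lemma combines the argument of~\cite[Lemma~3.1]{ESOP} with the splitting
of each error into a centered part and a bias used in~\cite{lim1}.

\begin{lemma}\label{lem-ind}
If the thresholds are independent and uniform on $\mathcal U_r$, with
$2^r\ge16\sqrt h$, then $E((\widehat y-y)^2)\le\frac38S^2\gamma_h(u^2)$.
\end{lemma}
\begin{proof}
Put $\Gamma=\gamma_h(u^2)$, $g=\gamma_h(u^2/4)$ and $\nu=\sqrt h\,u$. Since
$\gamma_h$ is convex on $[0,\infty)$ and vanishes at $0$, we have $g\le\Gamma/4$.

Given $U_1,\dots,U_{j-1}$, the argument $z$ of rounding $j$ is fixed. If
$z\notin\mathcal F$, then $\delta_j=(B-\theta(z))\Delta(z)/z$, where $B$ is the
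indicator of $U_j<\theta(z)$. Write $\delta_j=\alpha_j+\beta_j$, where $\beta_j$
is the conditional mean of $\delta_j$. By \eqref{tau}, $|\beta_j|\le u\tau$.
Moreover $|\alpha_j|\le u$, and $\alpha_j$ has conditional mean $0$ and
conditional variance at most $u^2/4$.

Let $|K|\le h$ and $\psi'=\prod_{j\in K}(1+\alpha_j)$. Successive conditioning
gives $E(\psi')=1$ and $E(\psi'^2)\le1+g$. Therefore
$\|\psi'-1\|_2\le\sqrt g\le\frac12\sqrt\Gamma$. Next,
\[
 \psi_K=\psi'\prod_{j\in K}\Big(1+\frac{\beta_j}{1+\alpha_j}\Big),\qquad
 \Big|\frac{\beta_j}{1+\alpha_j}\Big|\le2u\tau\le\frac{\nu}{16h}.
\]
It follows that
\[
 \|\psi_K-\psi'\|_2\le(e^{\nu/16}-1)\sqrt{1+g}\le\frac{\nu}{16}\,e^{\nu/16+\nu^2/8}.
\]
The inequality of arithmetic and geometric means gives
$\Gamma=u^2\sum_{j<h}(1+u^2)^j\ge\nu^2(1+u^2)^{(h-1)/2}$. As $u\le\frac12$, we
have $\ln(1+u^2)\ge\frac34u^2$, so $\sqrt\Gamma\ge\nu\,e^{3\nu^2/16-3/64}$. Thus
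\[
 \frac{\|\psi_K-\psi'\|_2}{\sqrt\Gamma}
 \le\frac1{16}\,e^{(\nu-\nu^2)/16+3/64}\le\frac{e^{1/16}}{16}<\frac1{10}.
\]
Hence $\|\psi_K-1\|_2\le\frac35\sqrt\Gamma$. We conclude by \eqref{expand},
Minkowski's inequality and $(3/5)^2\le3/8$.
\end{proof}

\subsection{The generator}
Let $m\ge r$ and $q=2^m$, and fix a basis of the field $\mathbb F_q$ over
$\mathbb F_2$. For $\omega\in\mathbb F_q$, let $G_0(\omega)=(i+\frac12)2^{-r}$,
where the binary digits of $i$ are the first $r$ coordinates of $\omega$.
Following~\cite{INW,AGHP}, define
$G_\ell:\mathbb F_q^{2\ell+1}\to\mathcal U_r^{2^\ell}$ for $\ell\ge1$ by
\begin{equation}\label{gen}
 G_\ell(\omega,\xi,\zeta)=\big(G_{\ell-1}(\omega),\,G_{\ell-1}(\omega+v)\big),
 \qquad v=(\zeta,\zeta\xi,\dots,\zeta\xi^{d-1}),
\end{equation}
where $d=2\ell-1$, $\omega\in\mathbb F_q^d$ and $\xi,\zeta\in\mathbb F_q$.

The seed of $G_L$ has $(2L+1)m$ bits. A depth-first evaluation performs $O(\ell)$
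field operations at each of the $2^{L-\ell}$ nodes of level $\ell$. It therefore
costs $O(1)$ field operations per threshold on average, and it stores $O(L^2)$
field elements.

\begin{lemma}\label{lem-mix}
Let $\omega,\omega'\in\mathbb F_q^d$ and $\xi,\zeta\in\mathbb F_q$ be uniform and
independent, and let $v$ be as in \eqref{gen}. For every
$f:\mathbb F_q^d\to\mathbb R$ and every family $(H_a)_{a\in\mathbb F_q^d}$ of
lower half-lines,
\[
 \big|\mathbb P(f(\omega)\in H_{\omega+v})-\mathbb P(f(\omega)\in H_{\omega'})\big|
 \le md(d-1)/q.
\]
\end{lemma}
\begin{proof}
The characters of $\mathbb F_q^d$ are $\chi_c(a)=(-1)^{\Tr(c\cdot a)}$, where
$\Tr$ is the trace to $\mathbb F_2$. For $c\ne0$, averaging first over $\zeta$
gives
\[
 0\le E(\chi_c(v))=\mathbb P\Big(\sum_{j=0}^{d-1}c_j\xi^j=0\Big)\le\frac{d-1}q.
\]
Let $\mu$ be the uniform probability on $\mathbb F_q^d$, and let
$A,B\subset\mathbb F_q^d$. We have
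$\mathbb P(\omega\in A,\ \omega+v\in B)=\sum_c\widehat{1_A}(c)\widehat{1_B}(c)E(\chi_c(v))$.
The Cauchy--Schwarz inequality and Parseval's identity give
\begin{equation}\label{mix}
 |\mathbb P(\omega\in A,\ \omega+v\in B)-\mu(A)\mu(B)|
 \le\frac{d-1}q\sqrt{\mu(A)\mu(B)}.
\end{equation}

We now use a classical dyadic decomposition. List the $2^{md}$ elements of
$\mathbb F_q^d$ in an order along which $f$ is nondecreasing. For each $a$, the
set $f^{-1}(H_a)$ is an initial segment of the list. The binary expansion of its
length splits it into dyadic blocks of distinct lengths. For a dyadic block $A$,
let $B_A$ be the set of those $a$ whose splitting uses $A$. Then
$\{(\omega,a):f(\omega)\in H_a\}$ is the disjoint union of the rectangles
$A\times B_A$.

Among the blocks of a given length, the sets $A$ are disjoint, and so are the
sets $B_A$. By \eqref{mix} and the Cauchy--Schwarz inequality, their total
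contribution to the difference is at most $(d-1)/q$. The block
$A=\mathbb F_q^d$ contributes nothing, since $\omega+v$ is uniform. There are
$md$ other lengths.
\end{proof}

Call $z_i=F_i(z_{i-1},U_i)$, $1\le i\le N$, with $z_0\in\mathbb R$ fixed, a
\emph{monotone recurrence} if, for each $i$, the functions $F_i(\cdot,U)$ are
either all nondecreasing or all nonincreasing.

\begin{theorem}\label{thm-transfer}
Consider a monotone recurrence with $N\le2^L$ steps, and a half-line $H$. The
probabilities of $z_N\in H$ under the thresholds of $G_L$ and under independent
uniform thresholds in $\mathcal U_r$ differ by at most $14\,m\,2^{L-m}$.
\end{theorem}
\begin{proof}
By changing the signs of some $z_i$, adding identity steps and taking
complements, we may assume that all steps are nondecreasing, that $N=2^L$, and
that $H$ is a lower half-line. Let $e_\ell$ be the supremum of the difference of
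probabilities over all such recurrences of length $2^\ell$, all starting values
and all lower half-lines. Clearly $e_0=0$.

Let $\ell\ge1$. Denote by $\Phi_\omega$ and $\Psi_\omega$ the compositions of the
first and of the second half of the steps, with thresholds $G_{\ell-1}(\omega)$.
The set $H_a=\Psi_a^{-1}(H)$ is a lower half-line, and under $G_\ell$ the event
is $\Phi_\omega(z_0)\in H_{\omega+v}$. We make three replacements.
\begin{itemize}
\item Replace $\omega+v$ by an independent uniform $\omega'$. By
Lemma~\ref{lem-mix}, the probability changes by at most $m(2\ell-1)(2\ell-2)/q$.
\item Make the thresholds of the first half independent. Conditioning on
$\omega'$ shows that the change is at most $e_{\ell-1}$.
\item Make the thresholds of the second half independent. Conditioning on the
value reached after the first half shows that the change is at most $e_{\ell-1}$.
\end{itemize}
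Thus $e_\ell\le2e_{\ell-1}+m(2\ell-1)(2\ell-2)/q$, and
\[
 e_L\le\frac{m2^L}q\sum_{\ell\ge1}\frac{4\ell^2-6\ell+2}{2^\ell}
 =\frac{m2^L}q\,(24-12+2).
\]
\end{proof}

By Lemma~\ref{lem-mono}, both algorithms are monotone recurrences with $N=2n$
steps. The inner product alternates the steps $z\mapsto z+\fl(a_ib_i;U)$ and
$z\mapsto\fl(z;U)$. Horner's algorithm alternates $z\mapsto\fl(xz;U)$, whose
direction is given by the sign of $x$, and $z\mapsto\fl(z+a_{n-i};U)$.

In the rest of this section and in Theorem~\ref{thm-bc}, the thresholds are the
first $2n$ outputs of $G_L$, with
\begin{equation}\label{param}
 L=\lceil\log_2(2n)\rceil,\qquad r=\lceil\tfrac12\log_2h\rceil+4,\qquad
 m\ge r,\qquad \varepsilon=14\,m\,2^{L-m}.
\end{equation}
Any target $\varepsilon\le\varepsilon_0<1$ is met with
$m=O(\log(n/\varepsilon_0))$, that is, with a seed of
$O(\log n\log(n/\varepsilon_0))$ bits.

\begin{lemma}\label{lem-main}
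Suppose that $|\widehat y-y|\le D$ for all thresholds in $\mathcal U_r$. With the
parameters \eqref{param}, for every $t>0$,
\begin{align}
 \mathbb P(|\widehat y-y|>t)&\le\tfrac38S^2\gamma_h(u^2)/t^2+2\varepsilon,\label{tail}\\
 E((\widehat y-y)^2)&\le\tfrac38S^2\gamma_h(u^2)+2\varepsilon D^2.\label{mse}
\end{align}
\end{lemma}
\begin{proof}
The event $|\widehat y-y|>t$ says that $\widehat y$ lies in one of two disjoint
half-lines. By Theorem~\ref{thm-transfer}, its probability exceeds that for
independent thresholds by at most $2\varepsilon$. Lemma~\ref{lem-ind} and
Markov's inequality give \eqref{tail}. For \eqref{mse}, make the same comparison
in $E((\widehat y-y)^2)=\int_0^D2t\,\mathbb P(|\widehat y-y|>t)\,dt$.
\end{proof}

\subsection{Inner product}
The bound \eqref{det} is exponential in $nu$. For thresholds in $\mathcal U_r$ it
can be replaced by a polynomial bound, which lets us cover all $n$.

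\begin{theorem}\label{thm-ip}
Take the parameters \eqref{param} with $\varepsilon\le2^{-18}n^{-2}$, which
requires a seed of $O(\log^2n)$ bits. For every precision and all
$a,b\in\mathcal F^n$, the computed inner product satisfies
\[
 V(\widehat y)\le E((\widehat y-y)^2)\le\tfrac12S^2\gamma_n(u^2).
\]
\end{theorem}
\begin{proof}
We first show that, for $z\in\mathcal F$, $w\in\mathbb R$ and
$U\in[\tau,1-\tau]$,
\begin{equation}\label{step}
 |\fl(z+w;U)-z|\le|w|/\tau.
\end{equation}
Let $w>0$. If $z+w$ is exact or is rounded down, the result lies in $[z,z+w]$.
Otherwise $\theta(z+w)>\tau$. With $f=\lfloor z+w\rfloor\ge z$, the result then
exceeds $z$ by
\[
 (f-z)+\Delta(z+w)\le(f-z)+(z+w-f)/\tau\le w/\tau.
\]
The case $w<0$ is symmetric, since rounding down requires $1-\theta(z+w)\ge\tau$.

Summing \eqref{step} over the additions gives $|\widehat y|\le(1+u)S/\tau$. Since
$1/(64\sqrt n)<\tau\le1/32$, we obtain
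$|\widehat y-y|\le2S/\tau\le2^7\sqrt n\,S$. If $nu>1$, this is at most
$D=2^7n^{3/2}uS$. If $nu\le1$, the same $D$ is valid by \eqref{det}. Therefore
\[
 2\varepsilon D^2\le\tfrac18nu^2S^2\le\tfrac18S^2\gamma_n(u^2),
\]
and \eqref{mse} gives the result.
\end{proof}

\begin{remark}
One sequence of thresholds can serve all the entries of a matrix product $AB$
with inner dimension $n$. Summing over the entries gives
$E(\|\widehat C-AB\|_F^2)\le\frac12\gamma_n(u^2)\|\,|A||B|\,\|_F^2$ for the
computed product $\widehat C$. The seed length does not depend on the other two
dimensions.
\end{remark}

\subsection{Horner algorithm}
\begin{theorem}\label{thm-horner}
Take the parameters \eqref{param} with $\varepsilon\le e^{-4nu}/(32n)$, which
requires a seed of $O(\log n\,(\log n+nu))$ bits. For all coefficients and
arguments in $\mathcal F$, Horner's algorithm satisfies
\[
 V(\widehat y)\le E((\widehat y-y)^2)\le\tfrac12S^2\gamma_{2n}(u^2).
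\]
\end{theorem}
\begin{proof}
Take $D=Shu\,e^{hu}$ from \eqref{det}, with $h=2n$. Then
$2\varepsilon D^2\le\frac18hu^2S^2\le\frac18S^2\gamma_h(u^2)$, and \eqref{mse}
applies.
\end{proof}

\section{Probabilistic bounds of the error with a short seed}\label{sec-prob}
\subsection{Arbitrary data}
For the BC bound, the seed length is independent of $u$ for both algorithms.

\begin{theorem}\label{thm-bc}
Let $0<\lambda<1$. Take the parameters \eqref{param} with
$\varepsilon\le\lambda/8$, which requires a seed of $O(\log n\log(n/\lambda))$
bits. For both algorithms, every precision and every input, with probability at
least $1-\lambda$,
\begin{equation}\label{new-bc}
 |\widehat y-y|\le S\sqrt{\gamma_h(u^2)/(2\lambda)}.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{tail}, the failure probability is at most
$\frac34\lambda+2\varepsilon\le\lambda$.
\end{proof}

\begin{remark}
Other tail bounds carry over as well. Take $r=m$. By \eqref{tau}, a computation
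with independent thresholds in $\mathcal U_m$ can be coupled with one under
SR-nearness so that they differ with probability at most $2n\tau\le2^{L-m}$. By
Theorem~\ref{thm-transfer}, any bound $|\widehat y-y|\le t$ that holds under
SR-nearness with probability $1-\lambda$ then holds under $G_L$ with probability
at least $1-\lambda-30m2^{L-m}$. This applies to the Azuma--Hoeffding bounds
of~\cite{IZ,HI,ESOP} for the two algorithms.
\end{remark}

\subsection{Nonnegative data and pairwise independence}
The variance of a sum of random variables depends only on their pairwise
distributions. This does not apply directly to rounding errors, because the
spacing of the numbers at each step depends on all earlier thresholds. For
nonnegative terms, monotonicity lets us compare the computation with fixed-point
sums over index sets that are chosen in advance.

\begin{theorem}\label{thm-pair}
Consider an inner product with $a_ib_i\ge0$ for all $i$. Suppose that the
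thresholds $U_2,U_4,\dots,U_{2n}$ of the additions are pairwise independent and
uniform on $\mathcal U_r$, for some $r\ge1$. The thresholds of the products are
arbitrary. Let $0<\lambda<1$ and assume that
\[
 c:=u\big(\sqrt{n/(2\lambda)}+n\tau+1\big)<1.
\]
Then, with probability at least $1-\lambda$,
\[
 (1-u)\,\frac{1-c}{1+c}\le\frac{\widehat y}{y}\le(1+u)\,\frac{1+c}{1-c}.
\]
\end{theorem}
\begin{proof}
Fix reals $w_1,\dots,w_n\ge0$, not all zero. Let $s_i=w_1+\dots+w_i$, and let
$\widetilde s_0=0$ and $\widetilde s_i=\fl(\widetilde s_{i-1}+w_i;U_{2i})$. We
show that each of the inequalities
\begin{equation}\label{two}
 \widetilde s_n\le\frac{1+c}{1-c}\,s_n,\qquad
 \widetilde s_n\ge\frac{1-c}{1+c}\,s_n
\end{equation}
fails with probability at most $\lambda/2$. This is enough. Indeed, by
Lemma~\ref{lem-mono}, $\widehat y$ lies between the values of $\widetilde s_n$
for $w_i=(1-u)a_ib_i$ and for $w_i=(1+u)a_ib_i$. We may discard leading zeros and
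assume $s_1>0$.

\emph{Fixed-point sums.} For $j\in\mathbb Z$, let $\fl_j(w;U)$ be the threshold
rounding of $w$ to the grid $u2^j\mathbb Z$. If $z\in\mathcal F\cap[2^j,2^{j+1}]$
and $w\ge0$, then
\begin{equation}\label{binade}
 \min\{\fl(z+w;U),2^{j+1}\}=\min\{z+\fl_j(w;U),2^{j+1}\}.
\end{equation}
The two roundings coincide when $z+w\le2^{j+1}$, and both are at least $2^{j+1}$
otherwise.

Suppose that $\{1,\dots,n\}$ is partitioned into deterministic intervals $I_j$,
$j\in\mathbb Z$. For a nonempty $I_j=\{f,\dots,l\}$, put
\[
 X_j=\sum_{i=f+1}^l\big(\fl_j(w_i;U_{2i})-w_i\big).
\]
By \eqref{tau} and pairwise independence, $|E(X_j)|\le n\tau u2^j$ and
$V(X_j)\le|I_j|(u2^j)^2/4$. The BC inequality bounds the probability of
$|X_j|>(c-u)2^j$ by $\lambda|I_j|/(2n)$. Hence, with probability at least
$1-\lambda/2$,
\begin{equation}\label{good}
 |X_j|\le(c-u)2^j\quad\text{for every nonempty }I_j.
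\end{equation}

\emph{Upper bound.} Take $I_j=\{i:(1-c)2^j<s_i\le(1-c)2^{j+1}\}$ and assume
\eqref{good}. We prove by induction over the nonempty $I_j=\{f,\dots,l\}$ that
$\widetilde s_l\le s_l+c2^{j+1}$.

We have $\widetilde s_{f-1}\le s_{f-1}+c2^j$, by the induction hypothesis or
because $f=1$. The number $s_f+c2^j$ lies in $(2^j,2^{j+1})$. Let $z_f$ be the
least multiple of $u2^j$ that is not below it. Then $z_f\in\mathcal F$ and
$\widetilde s_f\le z_f$. Define $z_i=z_{i-1}+\fl_j(w_i;U_{2i})$ for $f<i\le l$.
This sequence is nondecreasing, and
\[
 z_l<s_l+c2^j+u2^j+X_j\le s_l+c2^{j+1}\le2^{j+1}.
\]
By \eqref{binade}, $z_i=\fl(z_{i-1}+w_i;U_{2i})$ for $f<i\le l$.
Lemma~\ref{lem-mono} gives $\widetilde s_l\le z_l$, which completes the
induction. If $n\in I_j$, then $2^j<s_n/(1-c)$, and the first inequality in
\eqref{two} follows.

\emph{Lower bound.} Now take $I_j=\{i:(1+c)2^j<s_i\le(1+c)2^{j+1}\}$ and assume
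\eqref{good} for this partition. We prove in the same way that
$\widetilde s_l\ge s_l-c2^{j+1}$.

We have $\widetilde s_{f-1}\ge s_{f-1}-c2^j$ and $s_f-c2^j>2^j$. Let $z_f$ be the
greatest multiple of $u2^j$ that is not above $s_f-c2^j$, and define $z_i$ by the
same recurrence as before. Then
\[
 \widetilde s_i\ge\min\{z_i,2^{j+1}\}\qquad(f\le i\le l).
\]
For $i=f$, the right side is an element of $\mathcal F$ that does not exceed
$\widetilde s_{f-1}+w_f$. The step from $i-1$ to $i$ follows from
Lemma~\ref{lem-mono} and \eqref{binade} if $z_{i-1}\le2^{j+1}$, and from
$\widetilde s_i\ge\widetilde s_{i-1}$ otherwise. Finally,
$z_l\ge s_l-c2^j-u2^j+X_j\ge s_l-c2^{j+1}$, and $2^{j+1}\ge s_l-c2^{j+1}$ by the
definition of $I_j$. This completes the induction. If $n\in I_j$, then
$2^j<s_n/(1+c)$, and the second inequality in \eqref{two} follows.
\end{proof}

The classical affine family provides such thresholds. Take
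$r=m=\lceil\log_2n\rceil$ and distinct $\xi_1,\dots,\xi_n\in\mathbb F_q$. Put
$U_{2i}=G_0(\omega+\zeta\xi_i)$, with $(\omega,\zeta)$ uniform in
$\mathbb F_q^2$. The seed has $2\lceil\log_2n\rceil$ bits and $n\tau\le\frac12$.
When $nu^2\ll\lambda$, the relative error is at most
$(1+o(1))\,u(\sqrt{2n/\lambda}+4)$, which for large $n$ is about $\sqrt2$ times
the bound \eqref{old-bc}.

\begin{remark}
Signed data can be treated with the same seed if the order of summation is
changed. Accumulate the positive products and the moduli of the negative products
separately, and subtract at the end. Apply Theorem~\ref{thm-pair} to each sum,
with the other terms replaced by zeros. For $nu^2\ll\lambda$, the error is
$O(Su\sqrt{n/\lambda})$ with probability at least $1-2\lambda$.
\end{remark}

\section{Bounds analysis}\label{sec-analysis}
We now ask how much randomness is necessary. The counterexamples are inner
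products with $b_i=1$ and $a_i=w_i$, so that only the additions are rounded.
Horner's algorithm of degree $n-1$ at $x=1$ performs the same additions, so the
lower bounds apply to it as well. Let $B_i$ be the indicator of $U_{2i}<\frac12$,
and let $\sigma_i=2B_i-1$. Adding $u/2$ at step $i$ to an element of
$\mathcal F\cap[1,2)$ increases it by $uB_i$, with error $\frac u2\sigma_i$.

\subsection{The shortest seed}
\begin{theorem}\label{thm-lower}
Let $nu\le1$ and $C\ge1$. Suppose that a generator with a $k$-bit seed gives
$|\widehat y-y|\le C\sqrt n\,u\,y$ with probability at least $3/4$ for every
nonnegative input. Then $k\ge\log_2n-2\log_2C-16$.
\end{theorem}
\begin{proof}
For $T\subset\{2,\dots,n\}$, take $w_1=1$, $w_i=u/2$ for $i\in T$, and $w_i=0$
otherwise. The computed sums stay in $[1,2]$, and $y\le3/2$. Number the $R=2^k$
seeds, and let $\sigma_i^j$ be the value of $\sigma_i$ for seed $j$. For that
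seed the error is $\frac u2X_j$, where $X_j=\sum_{i\in T}\sigma_i^j$.

Assume that $R<n/(2^{16}C^2)$. Put $M=8\sqrt R$ and
$\mu=(n-1)/M>16C\sqrt n$. We choose $T$ at random. Let $\eta_1,\dots,\eta_R$ be
uniform signs and $Y_2,\dots,Y_n$ be uniform on $[-M,M]$, all independent. Set
\[
 T=\Big\{i:\sum_{j=1}^R\eta_j\sigma_i^j>Y_i\Big\}.
\]
Fix $j$, and let $Z_i=\sum_{l\ne j}\eta_l\sigma_i^l$. Changing $\eta_j$ from $-1$
to $1$ increases $X_j$, almost surely, by
\[
 N_j=\#\{i:|Z_i-Y_i|<1\},
\]
which does not depend on $\eta_j$.

Given the signs, $N_j$ is a sum of independent indicators. Each has mean at most
$1/M$, with equality if $|Z_i|\le M-1$. Since $M-1\ge7\sqrt R$ and
$E(Z_i^2)\le R$, this last event has probability at least $48/49$. Hence
$E(N_j)\ge\frac{48}{49}\mu$ and $E(N_j^2)\le\mu^2+\mu$. It follows that
$E((N_j-\mu)^2)\le\frac2{49}\mu^2+\mu$, and
\[
 \mathbb P(N_j<\mu/2)\le\frac8{49}+\frac4\mu<\frac12.
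\]
When $N_j\ge\mu/2$, at least one of the two values of $\eta_j$ gives
$|X_j|\ge\mu/4$. Thus $\mathbb P(|X_j|\ge\mu/4)>1/4$ for every $j$. By averaging,
there is a set $T$ for which more than a quarter of the seeds give
$|\widehat y-y|\ge u\mu/8>2C\sqrt n\,u$. This contradicts the hypothesis.
\end{proof}

For $nu\le1$ we have $\gamma_n(u^2)\le2nu^2$, so Theorem~\ref{thm-lower} applies
to \eqref{old-bc} for any fixed $\lambda\le1/4$. It shows that the seed length in
Theorem~\ref{thm-pair} is then optimal up to a factor $2+o(1)$. The sampling
argument of Newman~\cite{Newman} comes closer still, without an explicit
construction.

\begin{proposition}\label{prop-exist}
Suppose that each datum is taken from a fixed set of at most $2^W$ elements of
$\mathcal F$, with $W\ge1$, and let $0<\lambda<1$. For each of the two algorithms
there is a generator with a seed of $\lceil\log_2(17nW/\lambda^2)\rceil$ bits for
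which \eqref{new-bc} holds with probability at least $1-\lambda$ on every input.
\end{proposition}
\begin{proof}
Let $R$ be the number of seeds. Draw $R$ independent sequences of thresholds, each
as in Lemma~\ref{lem-ind}. On a given input, each sequence violates
\eqref{new-bc} with probability at most $3\lambda/4$. By Hoeffding's inequality,
more than $\lambda R$ of them violate it with probability at most
$e^{-R\lambda^2/8}\le e^{-17nW/8}<2^{-3nW}$. There are at most $2^{3nW}$ inputs,
so some choice of the $R$ sequences works for all of them.
\end{proof}

\subsection{Exact unbiasedness}
When a sum crosses a power of two, the rounding depends on the parity of the
earlier decisions. This explains why we bound the mean square error and do not
claim $E(\widehat y)=y$.

\begin{theorem}\label{thm-unbiased}
Let $nu\le1$, and let the thresholds have any joint distribution that does not
depend on the data. If $E(\widehat y)=y$ for every nonnegative input, then
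$B_2,\dots,B_n$ are independent fair bits. In particular, a generator with this
property has a seed of at least $n-1$ bits.
\end{theorem}
\begin{proof}
The input whose only nonzero terms are $w_1=1$ and $w_i=u/2$ gives
$E(\sigma_i)=0$. Now let $T\subset\{2,\dots,n\}$ have at least two elements. Put
$t=\max T$ and $T'=T\setminus\{t\}$. Take $w_1=w_t=1$, $w_i=u/2$ for $i\in T'$,
and $w_i=0$ otherwise.

Step $t$ rounds $2+uA$, where $A=\sum_{i\in T'}B_i$, on a grid of spacing $2u$.
Its error is $0$ if $A$ is even and $u\sigma_t$ if $A$ is odd. Therefore
\[
 \widehat y-y=\frac u2\sum_{i\in T'}\sigma_i
 +\frac u2\,\sigma_t\Big(1-\prod_{i\in T'}(-\sigma_i)\Big).
\]
Taking expectations gives $E(\prod_{i\in T}\sigma_i)=0$. All nontrivial Fourier
coefficients of the law of $(\sigma_2,\dots,\sigma_n)$ vanish, so this law is
uniform.
\end{proof}

\subsection{Limited independence and linear generators}
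With signed data, the same crossing can be repeated many times. Let $k\ge2$ and
$n\ge k+3$. Starting from index $2$, form $Q=\lfloor(n-1)/(k+2)\rfloor$
consecutive blocks of $k+2$ indices.

\begin{theorem}\label{thm-linear}
Let $n^2u\le1$. Suppose that $B_2,\dots,B_n$ are pairwise independent fair bits.
Suppose also that, in each block, the last $k+1$ indices contain a nonempty set
$T$ for which $\sum_{i\in T}B_i$ is constant modulo $2$. Then there is an input
with $y\ge2$ and $S\le5$ such that
\[
 E(\widehat y)-y=Qu/2,\qquad
 \mathbb P\big(\widehat y-y\ge(Q/2-\sqrt n)\,u\big)\ge3/4.
\]
\end{theorem}
\begin{proof}
Note that $nu\le1/5$. Take $w_1=2+2nu$. In each block, let $\pi\in\{0,1\}$ be the
constant parity, and put $t=\max T$ and $T'=T\setminus\{t\}$. Assign
$-(4n-\pi)u$ to the first index of the block, $u/2$ to each index of $T'$, and
$4nu$ to $t$. All other terms are zero. These numbers belong to $\mathcal F$. We
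have $y\ge2$ and $S\le2+\frac52nu+8Qnu\le5$.

We claim that a block with first index $i$ starts from the computed value
$2+2nu+Ju$, with $J$ even and $0\le J\le i-2$. This holds for the first block.
Assume it for a given block. The first addition is exact and its result lies in
$[1,2)$. After the additions indexed by $T'$, the sum is
$2-2nu+(J+\pi+A)u\in[1,2)$, where $A=\sum_{l\in T'}B_l$.

Step $t$ then rounds $2+2nu+(J+\pi+A)u\in[2,4]$. By the choice of $\pi$, we have
$\pi+A\equiv B_t\pmod2$. If $B_t=0$, this step is exact. If $B_t=1$, its argument
is a midpoint and is rounded up by $u$. Thus $J$ increases by $\pi+A+B_t$, which
is even and at most $k+2$. This proves the claim.

The error of the block is
$\frac u2\sum_{l\in T'}\sigma_l+uB_t=\frac u2(1+\sum_{l\in T}\sigma_l)$. Hence
$\widehat y-y=\frac u2(Q+X)$, where $X$ is a sum of at most $n$ pairwise
independent uniform signs. We have $E(X)=0$, and the BC inequality gives
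$\mathbb P(|X|>2\sqrt n)\le1/4$.
\end{proof}

The hypotheses hold in two natural cases.
\begin{itemize}
\item The $B_i$ are pairwise independent fair bits and are affine functions over
$\mathbb F_2$ of a $k$-bit seed. Any $k+1$ such functions satisfy a parity
relation. This covers shift-register generators with pairwise independent leading
bits, and the affine family used after Theorem~\ref{thm-pair}.
\item The thresholds are independent and uniform on $\mathcal U_r$, and are then
conditioned on the last $k+1$ bits $B_i$ of each block having an even sum. Any
$k$ of the resulting thresholds are independent and uniform.
\end{itemize}
In both cases, if $k=o(\sqrt n)$ and $n^2u\le1$, the relative error is of order at
least $nu/k\gg\sqrt n\,u$ with probability at least $3/4$, on an input with
$\mathcal K_1\le5/2$. So the sign condition in Theorem~\ref{thm-pair} cannot be
dropped, and Theorem~\ref{thm-bc} does not extend to these generators.

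\subsection{Comparison}
Table~\ref{tab} evaluates the number of random bits for an inner product of
length $2^{20}$, for which $L=21$.

\begin{table}[ht]
\centering\small
\begin{tabular}{llr}
\toprule
Thresholds & Guarantee & Random bits\\
\midrule
Independent, $r=10$ \cite{lim1} & error $O(\sqrt n\,uS)$ at fixed $\lambda$ & $2.1\times10^7$\\
Theorem~\ref{thm-ip}, $m=96$ & $E((\widehat y-y)^2)\le\frac12S^2\gamma_n(u^2)$ & $4128$\\
Theorem~\ref{thm-bc}, $m=64$ & \eqref{new-bc} for all $\lambda\ge10^{-9}$ & $2752$\\
Theorem~\ref{thm-pair}, $m=20$ & nonnegative products, $c<1$ & $40$\\
\bottomrule
\end{tabular}
\caption{Total number of random bits for the inner product with $n=2^{20}$.}
\label{tab}
\end{table}

\section{Conclusion}
The variance and BC bounds of~\cite{ESOP} for the inner product and Horner's
algorithm do not require mean independent errors. Monotonicity of the rounding
lets an explicit generator with a short seed replace the independent random
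numbers. For the inner product, $O(\log^2n)$ bits give the variance bound for
every size, precision and input. For nonnegative products and $nu^2\ll\lambda$,
pairwise independence gives a probabilistic bound of the same order. The
counterexamples show that the choice of generator matters for signed data.

Two questions remain open. The first is whether an explicit generator with
$O(\log n)$ bits gives \eqref{old-bc} for signed data in the usual order of
summation; Proposition~\ref{prop-exist} shows only that a generator of this
length exists when $\lambda$ is fixed and $W$ is polynomial in $n$. The second is
whether the term $nu$ can be removed from the seed length in
Theorem~\ref{thm-horner}.

\end{document}
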